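# When Is the Anticipated Behavior of Path-Following Algorithms Consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

The "anticipated" analysis of Mizuno, Todd and Ye treats the predictor direction at every iteration as a projection onto a random subspace. We ask whether the directions of a single linear program can keep this appearance. Resemblance is measured by the empirical distribution of the components, in the Wasserstein distance of order four, as $n\to\infty$.

If the directions keep resembling projections onto random subspaces of dimension $\delta n$, with $\delta\in(0,1)$ initially, then $\delta$ must obey $\dot\delta=2\delta(1-\delta)(1-2\delta)$, where time is $\ln(\mu_0/\mu)$. Conversely, explicit random programs realize every such solution while the duality gap falls by a factor $\exp(n^{1-\varepsilon})$. Among fixed ratios $m/n\in(0,1)$, the anticipated distribution can therefore persist exactly when $m/n=1/2$. On our programs for that case, the predictor-corrector algorithm takes $(1+o(1))(n/2)^{1/4}T$ iterations, with high probability, to divide the gap by $e^T$, for $1\le T\le n^{1-\varepsilon}$.

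## 1. Introduction

The purpose of this paper is to determine when a one-step probabilistic analysis of path-following algorithms is compatible with itself. Mizuno, Todd and Ye [8, 9] consider standard-form problems with $m$ equations and $n$ variables, and assume at each iteration that

**(H)** the scaled null space of the constraint matrix is uniformly distributed among the subspaces of dimension $d=n-m$.

They deduce that the second-order term of the Newton step is much smaller than its worst-case size, and obtain an anticipated bound of $O(n^{1/4}L)$ iterations. They also warn that the assumptions made at different iterations may not all come from one distribution on the data.

The analysis uses (H) only through the scaled predictor direction $p$. Under (H), the components of $p$ look like a normal sample with mean $\delta=d/n$ and variance $\delta(1-\delta)$. So we ask: *can the components of $p$ keep this distribution from one iteration to the next?*

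The bound in [8] is uniform in $m$, but the answer depends on $m/n$. Let $t=\ln(\mu_0/\mu)$, where $n\mu$ is the duality gap. We prove the following as $n\to\infty$.

- If the directions keep the anticipated form, with a parameter $\delta$ that starts in $(0,1)$ and may vary, then
$$\dot\delta=h(\delta):=2\delta(1-\delta)(1-2\delta). \tag{1}$$
In particular, if $m/n$ has a limit other than $0$, $\frac12$ or $1$, then (H) cannot hold even at two consecutive iterations.
- Equation (1) is the only obstruction. Each solution in $(0,1)$ is realized, throughout $0\le t\le n^{1-\varepsilon}$, by an explicit distribution on linear programs with real data.
- On these programs both algorithms of [8] take asymptotically the number of iterations that the one-step calculation predicts, including the leading constant.

Thus the assumption can be sustained at the level of the direction, provided that the apparent dimension is allowed to drift to $n/2$ along a universal curve. Our programs are designed for this purpose, and their scaled null spaces are not uniformly distributed. Some such concession is needed, since (H) never holds exactly along an arc of the central path (Proposition 3).

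One-step analyses also appear in Gonzaga and Todd [5], and Dunagan, Spielman and Teng [3] note that it is unclear whether they can be made rigorous. The average-case results of Ye [14], Anstreicher et al. [1] and Huhn and Borgwardt [6] fix a distribution and obtain bounds such as $O(\sqrt n\log n)$. They do not describe the directions. Sonnevend, Stoer and Zhao [11] prove bounds with exponent $1/4$ for special classes of problems. They express iteration counts by a curvature integral, developed further in [10, 16], and introduce a flow on projection matrices, studied by Zhao [15]. Our Proposition 1 is an elementary consequence of that flow. Lower bounds such as [12] concern worst-case instances. We know of no earlier result identifying when the anticipated distribution can persist.

Section 2 sets up the algorithms, and Section 3 derives (1). Section 4 constructs the random programs. Sections 5 and 6 count the iterations of the two algorithms.

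## 2. The predictor direction

Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual, with slack vector $s$, where $A$ is $m\times n$ of rank $m$. Products, quotients and powers of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a strictly feasible pair put $\mu=x^Ts/n$. Let $\mathcal N(\alpha)$ be the set of such pairs with $\|xs/\mu-e\|\le\alpha$. A pair with $xs=\mu e$ is *centered*. The scaled null space in (H) is $(s/x)^{1/2}\ker A$.

The predictor direction solves
$$sd_x+xd_s=-xs,\qquad d_x\in\ker A,\qquad d_s\in(\ker A)^\perp .$$
We put $p=-d_x/x$ and $q=-d_s/s$, so that $p+q=e$. At a centered pair these are the vectors $p,q$ of [8] up to a common scalar. We write
$$\bar p=\frac{e^Tp}{n},\qquad \operatorname{sk}(p)=\frac1n\sum_i(p_i-\bar p)^3,\qquad M(p)=\max\{\|p\|_\infty,\|q\|_\infty\}.$$

Both algorithms take the longest step $\theta$ along $(d_x,d_s)$ that stays in $\mathcal N(\alpha)$. This multiplies $\mu$ by $1-\theta$.

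- The *perfectly-centered algorithm* has a fixed $\alpha\in(0,1)$. It starts at a centered pair, and after each step it moves to the centered pair with the new $\mu$.
- The *predictor-corrector algorithm* has $\alpha=\frac12$ and starts in $\mathcal N(\frac14)$. After each step it takes one Newton step toward that centered pair. This preserves $\mu$ and returns to $\mathcal N(\frac14)$ [8, Lemma 5].

The predictor step changes $xs$ to $(1-\theta)xs+\theta^2xs\,pq$. If $pq\ne0$, it ends on the boundary of $\mathcal N(\alpha)$, so
$$\left|\frac{\theta^2}{1-\theta}\,\|(xs/\mu)\,pq\|-\alpha\right|\le\beta:=\|xs/\mu-e\|. \tag{2}$$

Let $(x(t),s(t))$ be the centered pair with $\mu=\mu_0e^{-t}$, let $p(t),q(t)$ be its directions, and let $U(t)=x(t)^{-1}\ker A$. Then $p(t)$ and $q(t)$ are the projections of $e$ on $U(t)$ and $U(t)^\perp$. In particular $\|p(t)\|^2=n\bar p(t)$.

**Proposition 1.** *Along the central path, $\dot x=-xp$, $\|\dot p\|=\|pq\|$, and*
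$$\frac{d\bar p}{dt}=h(\bar p)-2\operatorname{sk}(p). \tag{3}$$

*Proof.* Differentiating $xs=\mu e$ shows that $(\dot x,\dot s)$ is the predictor direction. Hence $\ddot x/x=p^2-\dot p\in U$ and $\ddot s/s=q^2+\dot p\in U^\perp$. Subtracting these from $p$ and $q$ gives
$$pq+\dot p\in U,\qquad pq-\dot p\in U^\perp .$$
These two vectors are orthogonal, so $\|\dot p\|=\|pq\|$. They are also orthogonal to $q$ and $p$ respectively, so
$$e^T\dot p=(p-q)^T(pq)=2\sum_i(p_i^2-p_i^3).$$
Finally, $\frac1n\sum p_i^2=\bar p$ and $\frac1n\sum p_i^3=\operatorname{sk}(p)+3\bar p^2-2\bar p^3$. □

**Proposition 2.** *Let $(x,s)\in\mathcal N(\frac14)$ have direction $p$. Let the centered pair $(x^*,s^*)$ with the same $\mu$ have direction $p^*$. Then $x/x^*$ and $s/s^*$ are within $\frac38$ of $e$, and*
$$\|p-p^*\|\le\min\{M(p),M(p^*)\}.$$

*Proof.* Let $U=(x^*)^{-1}\ker A$, with orthogonal projector $\Pi$. Put $\xi=x/x^*-e\in U$ and $\xi'=s/s^*-e\in U^\perp$. Then $w=\xi+\xi'+\xi\xi'$ has norm at most $\frac14$.

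If $\xi_i\xi_i'>0$, both factors are at most $|w_i|$ in absolute value. Since $\xi^T\xi'=0$, it follows that $\|\xi\xi'\|_1\le2\|w\|^2\le\frac18$. Thus $\|\xi\|^2+\|\xi'\|^2=\|w-\xi\xi'\|^2\le(\frac38)^2$.

Next, $(e+\xi)p\in U$ and $(e+\xi')q\in U^\perp$, and these sum to $e+\xi p+\xi'q$. Projecting on $U$ gives
$$p-p^*=\Pi(\xi'q)-(I-\Pi)(\xi p).$$
So $\|p-p^*\|\le\frac38M(p)$. This in turn gives $M(p)\le\frac85M(p^*)$. □

## 3. The evolution of the apparent dimension

For $\delta\in[0,1]$, let $W(p,\delta)$ be the minimum of $(E|Y-Z|^4)^{1/4}$ over all couplings of a uniformly chosen component $Y$ of $p$ with a normal variable $Z$ of mean $\delta$ and variance $\delta(1-\delta)$. This is an $n^{-1/4}$-Lipschitz function of $p$ in the Euclidean norm. If $W(p,\delta)=o(1)$, then
$$\bar p=\delta+o(1),\quad \operatorname{sk}(p)=o(1),\quad \|pq\|^2=n(\chi(\delta)+o(1)),\quad M(p)=o(n^{1/4}), \tag{4}$$
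where
$$\chi(\delta)=E\,Z^2(1-Z)^2=\tfrac18\left(1-(2\delta-1)^4\right).$$
The first three relations express convergence of moments. The last holds because $Z^4$ has integral $o(1)$ over any event of probability $1/n$.

Put $\Psi(\delta)=(2\delta-1)/\sqrt{\delta(1-\delta)}$. Then $\Psi'h=-\Psi$, so the solution of (1) starting at $\delta^0\in(0,1)$ is given by
$$\Psi(\delta(t))=e^{-t}\,\Psi(\delta^0). \tag{5}$$

**Theorem 1.** *Run either algorithm on a sequence of linear programs with $n\to\infty$. Let $p^k$ and $t_k$, $0\le k\le K$, be the directions and times of the iterates, where $t_0=0$ and $K$ may depend on $n$. Suppose that $\max_kW(p^k,\delta_k)\to0$ for some $\delta_k\in[0,1]$ with $\delta_0\to\delta^0\in(0,1)$. Then, uniformly in $k<K$,*
$$\tau_k:=t_{k+1}-t_k=\Theta(n^{-1/4}),\qquad \bar p^{k+1}-\bar p^k=\tau_k\left(h(\bar p^k)+o(1)\right). \tag{6}$$
*Moreover $\max_k|\delta_k-\delta(t_k)|\to0$.*

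*Proof.* Suppose for now that $\bar p^k$ lies in the compact interval where $|\Psi|\le|\Psi(\delta^0)|+1$. All estimates will be uniform under this condition.

By (4) and Proposition 2, $\|p^j-p(t_j)\|=o(n^{1/4})$ for every $j$. Hence
$$W(p(t_j),\delta_j)=o(1),\qquad \bar p^j-\bar p(t_j)=o(n^{-1/4}). \tag{7}$$
Write $p^*=p(t_k)$ and $\zeta=\|p^*q^*\|^{1/2}=\Theta(n^{1/4})$. By (4), the norm in (2) is $(1+o(1))\zeta^2$. The numbers $\alpha\pm\beta$ stay in a fixed compact subinterval of $(0,1)$. Therefore $\tau_k=\Theta(n^{-1/4})$, and $\zeta\tau_k\le1$ for large $n$.

We next bound $D(t)=\|p(t)-p^*\|$ during the step. From
$$pq=p^*q^*+(q^*-p^*)(p-p^*)-(p-p^*)^2$$
and Proposition 1,
$$\dot D\le\zeta^2+2M(p^*)D+D^2\le\left(1+M(p^*)/\zeta\right)(\zeta^2+D^2).$$
Thus $\arctan(D/\zeta)\le(\zeta+M(p^*))\tau_k\le1+o(1)$. Since $1<\pi/2$, we get $D=O(n^{1/4})$ on $[t_k,t_{k+1}]$.

In particular $n^{-1/3}\|p(t)-p^*\|_3=o(1)$. So $\operatorname{sk}(p(t))=o(1)$ and $\bar p(t)=\bar p^k+o(1)$ throughout the step. Integrating (3) and using (7) proves (6).

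It follows that $\Psi(\bar p^{k+1})=e^{-\tau_k}\Psi(\bar p^k)+o(\tau_k)$. Since $\sum_{j<k}\tau_je^{t_{j+1}-t_k}\le2$, the accumulated error is $o(1)$ however large $k$ is. By induction, $\bar p^k$ stays in the chosen interval and $\Psi(\bar p^k)=e^{-t_k}\Psi(\delta^0)+o(1)$. Now compare with (5). □

To relate this to (H), we recall Lemma 1 of [8]. If $\Pi$ projects on a uniformly distributed $d$-subspace, then
$$\Pi e=Be+\sqrt{nB(1-B)}\,z. \tag{8}$$
Here $B$ has the beta distribution with parameters $d/2$ and $m/2$, and, given $B$, the vector $z$ is uniform on the unit sphere of $e^\perp$.

**Lemma 1.** *If (H) holds at a pair in $\mathcal N(\frac14)$, then $W(p,d/n)\to0$ and $n^{1/4}(\bar p-d/n)\to0$ in probability. The exceptional events depend only on the scaled null space.*

*Proof.* The variable $B$ has mean $d/n$ and variance $O(1/n)$, and $z$ is a centered and normalized Gaussian vector. The law of large numbers gives both claims for $\Pi e$.

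Put $w=(xs/\mu)^{1/2}$. Then $wp=\Pi w$, so $w(p-\Pi e)=\Pi(w-e)-(w-e)\Pi e$. Hence $\|p-\Pi e\|\le(1+\|\Pi e\|_\infty)/3$, which is $o(n^{1/4})$ by (4). □

**Corollary 1.** *Let $m/n$ converge to a limit other than $0,\frac12,1$. For large $n$, no distribution on linear programs satisfies (H) at two consecutive iterations of either algorithm, even with a total variation error of $\frac13$ allowed at each.*

*Proof.* Otherwise, for infinitely many $n$, the conclusions of Lemma 1 hold at both iterations with probability at least $\frac13-o(1)$. This gives a sequence of programs satisfying the hypotheses of Theorem 1 with $K=1$ and $\bar p^1-\bar p^0=o(n^{-1/4})$. Since $h(d/n)$ is bounded away from zero, this contradicts (6). □

Even when $m=n/2$, an approximate notion such as $W$ is needed.

**Proposition 3.** *For $0<m<n$, no distribution on linear programs makes $U(t)$ uniformly distributed for all $t$ in an open interval.*

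*Proof.* Suppose one does. By (8) and the symmetry of $z$, we have $E[\operatorname{sk}(p)\mid\bar p]=0$. Then (3) gives
$$\frac d{dt}E(\bar p-\tfrac12)^2=-8E\left[\bar p(1-\bar p)(\bar p-\tfrac12)^2\right]<0,$$
although the distribution of $\bar p$ is constant. □

## 4. Random programs with the anticipated directions

The goal of this section is the converse of Theorem 1.

**Theorem 2.** *Fix $\delta^0\in(0,1)$ and $\varepsilon\in(0,1)$, and let $\delta(t)$ be given by (5). Let $m/n$ be bounded away from $0$ and $1$, and let $1\le T\le n^{1-\varepsilon}$. There is a distribution on $m\times n$ linear programs, each with a centered starting pair, such that*
$$\sup_{0\le t\le T}W(p(t),\delta(t))\to0\quad\text{in probability}. \tag{9}$$
*More precisely, there are independent identically distributed stationary processes $g_i$ and a deterministic time change $u(t)$ such that, with probability tending to one,*
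$$\left|p_i(t)-\delta(t)-\sqrt{\delta(t)(1-\delta(t))}\;g_i(u(t))\right|\le n^{-\varepsilon/3}\qquad(1\le i\le n,\ 0\le t\le T). \tag{10}$$

We may take $\delta^0=d/n$ in the limit, but the construction does not require this. By Theorems 1 and 2, the distribution anticipated for a limiting ratio $m/n\in(0,1)$ can persist while the gap is halved if and only if that ratio is $\frac12$.

The proof first finds an exact central path for a program whose variables are indexed by a probability space. It then shows that a finite sample has nearly the same directions.

Write $|Z|_k=(E|Z|^k)^{1/k}$. We write $Z\prec y$ if, for all $\gamma,C>0$, we have $\Pr\{|Z|>n^\gamma y\}\le n^{-C}$ for large $n$, uniformly in all indices. For deterministic $y$, this holds whenever $|Z|_k\le n^{o(1)}y$ for every fixed $k$. It is preserved by products and by maxima over polynomially many indices.

Put $a=\ln n$ and
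$$R(u)=\ln(1+a\operatorname{sech}u).$$
Lemmas 2 and 3 are proved in the appendix.

**Lemma 2.** *$R$ is the covariance of a centered stationary Gaussian process $\eta$. Its paths extend holomorphically to $|\operatorname{Im}z|<\pi/4$, and $E|\eta(z)|^2\le\ln(1+2a)$ for $|\operatorname{Im}z|\le\frac12$.*

Consequently $|e^{\pm\eta(z)}|_k\le n^{o(1)}$ for $|\operatorname{Im}z|\le\frac12$ and fixed $k$. By Cauchy's formula, $\sup_{[0,T]}(|\eta'|+|\eta''|)\prec1$.

Independently of $\eta$, let $\sigma$ equal $0$ with probability $a/(1+a)$, and each of $\pm1$ with probability $1/(2+2a)$. Set
$$\nu(u)=e^{-2u},\qquad X(u)=e^{-u+\sigma u+\eta(u)},\qquad S(u)=\nu(u)/X(u).$$
For $w=u-u'$ we have
$$Ee^{\sigma w}=\frac{a+\cosh w}{1+a},\qquad Ee^{\eta(u)-\eta(u')}=e^{R(0)-R(w)}=\frac{(1+a)\cosh w}{a+\cosh w}.$$
The product is $\cosh w$, which gives the key identity
$$E[X(u)S(u')]=\tfrac12\left(\nu(u)+\nu(u')\right). \tag{11}$$
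The right side is a function of $u$ plus a function of $u'$. So increments of $X$ are orthogonal to increments of $S$, just as primal and dual steps are.

A projective transformation produces the other values of $\delta^0$. Choose $\kappa\in(-1,1)$ with $4\kappa/(1-\kappa^2)=\Psi(\delta^0)$. For $u\ge0$ put
$$\hat x=\frac X{1-\kappa\nu},\qquad \hat s=\frac S{1+\kappa\nu},\qquad \mu(u)=\hat x\hat s=\frac\nu{1-\kappa^2\nu^2}.$$
The time $t=\ln(\mu(0)/\mu(u))$ satisfies $2\le dt/du=O(1)$, and this defines $u(t)$. With $g=-\sigma-\eta'$, differentiation gives
$$\hat p:=\frac{d\ln\hat x}{d\ln\mu}=\frac{(1+\kappa\nu)^2+(1-\kappa^2\nu^2)\,g}{2(1+\kappa^2\nu^2)}=\delta+\sqrt{\delta(1-\delta)}\;g, \tag{12}$$
where $\delta=(1+\kappa\nu)^2/(2+2\kappa^2\nu^2)$. Since $\Psi(\delta)=4\kappa\mu$, this is the function $\delta(t)$ of (5). The process $g$ is stationary, and $-g$ has the same law. Also $\eta'(u)$ is normal with variance $a/(1+a)$.

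We now discretize. Let $J=\lceil2\ln n\rceil$, $\Delta=1/(20J)$ and $r=\lceil T/\Delta\rceil$. Put $u_j=j\Delta$ and $\nu_j=\nu(u_j)$ for $0\le j\le r$, and
$$\rho=\sqrt{r/n}\le n^{-\varepsilon/2+o(1)}.$$
For $N=\Theta(n)$ independent copies $X_i$ of $X$, consider
$$(P_N)\qquad \min_\lambda\ \frac N2\sum_j\nu_j\lambda_j\quad\text{s.t.}\quad\sum_j(1-\kappa\nu_j)\lambda_j=1,\qquad x_i=\sum_j\lambda_jX_i(u_j)\ge0\quad(1\le i\le N).$$

Let $V$ be the space of random variables $f=\sum_j\lambda_jX(u_j)$. Let $V_0$ be the subspace on which $\sum_j(1-\kappa\nu_j)\lambda_j=0$. Since $\nu_j+\nu=\nu_j(1+\kappa\nu)+\nu(1-\kappa\nu_j)$, identity (11) gives
$$E[f\hat s(u)]=\tfrac12\sum_j\nu_j\lambda_j\qquad(f\in V_0,\ u\ge0). \tag{13}$$

**Lemma 3.** *The $X(u_j)$ are linearly independent. For fixed $k\ge2$, uniformly in $f\in V$ and $u\ge0$,*
$$|f/\hat x(u)|_k\le n^{o(1)}|f/\hat x(u)|_2 .$$

**Lemma 4.** *For each $u\in[0,T]$ there are $f\in V$, whose coefficients satisfy the equation in $(P_N)$, and $f'\in V_0$ such that, for every fixed $k$,*
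$$|f/\hat x(u)-1|_k+|f'/\hat x(u)-\hat p(u)|_k\le n^{-2+o(1)}.$$

*Proof.* Let $\mathcal I$ denote Lagrange interpolation at $J$ grid points within $\frac1{20}$ of $u$. Apply Hermite's remainder formula on the circle $|z-u|=\frac12$. On the disk $|z-u|\le\frac1{20}$, the interpolation error of a holomorphic function is $O((2/9)^J)=O(n^{-2})$ times its mean modulus on that circle. Cauchy's formula gives the same bound for the derivative of the error at $u$.

Apply this to $X(z)/X(u)$, whose $L^k$ norm on the circle is $n^{o(1)}$, and to $1-\kappa\nu(z)$. For real $z$ near $u$, the quotient $f_z=\mathcal IX(z)/\mathcal I(1-\kappa\nu)(z)$ satisfies the equation exactly. Take $f=f_u$ and $f'=\partial_zf_z|_{z=u}/(\ln\mu)'(u)$. □

The next proof uses the leave-one-out method from high-dimensional regression; see El Karoui et al. [4].

**Lemma 5.** *Fix $u\in[0,T]$. Outside an event of probability $O(n^{-C})$ for every $C$, problem $(P_N)$ is a standard-form program in $x$ with $N-r$ equations, and it has a central path. At the parameter $\mu(u)$, its direction $p$ and scaled null space $U$ satisfy*
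$$\max_i|p_i-\hat p_i(u)|\prec\rho,\qquad \max_{0\ne w\in U}\frac{\|w\|_\infty}{\|w\|}\prec\rho. \tag{14}$$

*Proof.* Let the components of $v\in\mathbb R^r$ be an orthonormal basis of $\mathcal H=V_0/\hat x(u)$ in $L^2$. Let $v_i$ be its value for the $i$th sample, and let $\bar v=Ev$, so that $\|\bar v\|\le1$. Lemma 3 shows that $\|v_i\|\prec\sqrt r$, and that $v_i^Ty\prec\|y\|$ whenever $y$ is independent of $v_i$. Also
$$\Big\|\sum_i(v_i-\bar v)\Big\|\prec\sqrt{nr},\qquad \Big\|\frac1N\sum_iv_iv_i^T-I\Big\|\prec\rho. \tag{15}$$
The first bound is the Marcinkiewicz–Zygmund inequality, applied in each coordinate. For the second, truncate at $\|v_i\|^2\le n^\gamma r$, which changes the mean by a negligible amount. The matrix Bernstein inequality [13] then bounds the probability of a deviation $\omega\le1$ by $2r\exp(-\Omega(N\omega^2/(n^\gamma r)))$.

By (15), the map $\lambda\mapsto x$ is injective on the solutions of the equation in $(P_N)$. This gives the standard form.

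*The centered point.* Take $f$ from Lemma 4. The solutions of the equation correspond to
$$x_i=\hat x_i(u)\,(1+z_i(y)),\qquad z_i(y)=z_i^0+v_i^Ty,\qquad y\in\mathbb R^r,$$
where $z_i^0\prec n^{-2}$ depends only on the $i$th sample. By (13), the objective is $N\mu(u)\bar v^Ty$ plus a constant. So the centered point minimizes $\sum_i[-\ln(1+z_i(y))+\bar v^Ty]$.

Let $\phi(z)=-\ln(1+z)$ for $|z|\le\frac12$, extended quadratically to a $C^2$ function on the line. Then $\frac49\le\phi''\le4$, and $\phi''$ is Lipschitz. Define
$$\Phi(y)=\sum_i\left[\phi(z_i(y))+\bar v^Ty\right],$$
and let $\Phi^{(i)}$ be the same sum without the $i$th term.

By (15), all these functions are $\Omega(n)$-strongly convex outside a negligible event, and their gradients at $0$ are $\prec\sqrt{nr}$. Their minimizers $y^*$ and $y^{(i)}$ thus have norms $\prec\rho$. Write $z=z(y^*)$ and $z^{(i)}=z(y^{(i)})$.

Since $y^{(i)}$ is independent of the $i$th sample, $z_i^{(i)}\prec\rho$. Hence
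$$\nabla\Phi(y^{(i)})=\phi'(z_i^{(i)})v_i+\bar v$$
has norm $\prec\sqrt r$, and so $\|y^*-y^{(i)}\|\prec\sqrt r/n$. Using (15) again,
$$\|z-z^{(i)}\|\prec\rho,\qquad\text{and therefore}\qquad \|z\|_\infty\prec\rho,\quad \|z^{(i)}\|_\infty\prec\rho. \tag{16}$$
The extension of $\phi$ is thus inactive at $y^*$, which gives the true centered point. In particular the central path exists.

The space $U$ consists of the vectors with components $v_i^Ty/(1+z_i)$. The second bound in (14) follows from (15), (16) and $\|v_i\|\prec\sqrt r$.

*The direction.* Projecting $e$ on $U$ gives $p_i=v_i^T\psi/(1+z_i)$, where
$$Q\psi=\sum_j\frac{v_j}{1+z_j}=N\bar v,\qquad Q=\sum_j\phi''(z_j)v_jv_j^T .$$
Put $Q^{(i)}=\sum_{j\ne i}\phi''(z_j^{(i)})v_jv_j^T$ and $\psi^{(i)}=N(Q^{(i)})^{-1}\bar v$. By (15) and (16), $\|Q^{(i)}/N-I\|\prec\rho$. Independence then gives $v_i^T(\psi^{(i)}-\bar v)\prec\rho$.

Let $\Lambda=\max_j|v_j^T\psi|$. We have
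$$Q^{(i)}(\psi^{(i)}-\psi)=\phi''(z_i)(v_i^T\psi)v_i+\sum_{j\ne i}\left(\phi''(z_j)-\phi''(z_j^{(i)})\right)(v_j^T\psi)v_j .$$
The right side has norm $O\big(\Lambda(\|v_i\|+\sqrt n\,\|z-z^{(i)}\|)\big)\prec\Lambda\sqrt r$. Thus $v_i^T(\psi^{(i)}-\psi)\prec\Lambda\rho^2$. Since $v_i^T\bar v\prec1$, we obtain $\Lambda\prec1+\Lambda\rho^2$, and so $\Lambda\prec1$. Consequently $p_i-v_i^T\bar v\prec\rho$.

It remains to identify $v^T\bar v$, which is the $L^2$ projection of the constant $1$ on $\mathcal H$. Differentiating (13) in $u$ shows that $1-\hat p(u)$ is orthogonal to $\mathcal H$. So $v^T\bar v$ is also the projection of $\hat p(u)$.

By Lemma 4, the element $v^T\bar v-f'/\hat x(u)$ of $\mathcal H$ has $L^2$ norm at most $n^{-2+o(1)}$. Lemma 3 extends this bound to every fixed $L^k$. Hence $v_i^T\bar v-\hat p_i(u)\prec n^{-2}$. □

*Proof of Theorem 2.* Apply Lemma 5 at all multiples of $n^{-2}$ in $[0,T]$. By Proposition 1, $\|\dot p\|\le N$ and $|d\ln x_i/dt|\le\sqrt N$. Also $\sup_{[0,T]}|\hat p_i'|\prec1$. Therefore (14) holds simultaneously for all $u\in[0,T]$, and so for all $t\in[0,T]$.

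Now take the direct sum of two independent programs:

- the program $(P_m)$, with parameter $\kappa$;
- the dual of $(P_{n-m})$ with parameter $-\kappa$, written in standard form in its slack variables.

The sum has $n$ variables and $(m-r)+r=m$ equations. Start it at the centered pair with $\mu_0=\mu(0)$. On the exceptional event, substitute any program with a centered pair.

Dualizing exchanges $p$ and $q$. Changing the sign of $\kappa$ exchanges $\delta$ and $1-\delta$ and leaves $\mu(u)$ unchanged. So (12) and (14) give (10) on both blocks, after replacing $g_i$ by $-g_i$ on the second.

For fixed $u$, we have $g_i(u)=\pm\sigma_i+\sqrt{a/(1+a)}\,G_i$, with the $G_i$ independent standard normals. Here $\frac1n\sum\sigma_i^4\to0$ in probability.

Consider the Wasserstein distance of order four between the empirical distribution of $G$ and the standard normal. Its median tends to zero by the law of large numbers, and it is $n^{-1/4}$-Lipschitz in $G$. By Gaussian concentration, it exceeds its median by $n^{-1/8}$ with probability at most $\exp(-n^{1/4}/2)$. A union bound over the same net, with $\sup|\eta_i''|\prec1$, proves (9). □

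These directions also decorrelate along the path. When $\delta^0=\frac12$ we have $u=t/2$, and the covariance of $g$ at the parameters $\mu$ and $\mu'$ is $(1+a)^{-1}-R''(u-u')$. For fixed $\mu/\mu'$, this tends to $4\mu\mu'/(\mu+\mu')^2$. The limiting increments of $\eta$ are those of the Gaussian series $\sum_{j\ge1}G_j(\tanh u)^j/\sqrt j$, which is familiar from characteristic polynomials of random orthogonal matrices [2].

## 5. The perfectly-centered algorithm

Run this algorithm on the programs of Theorem 2. Its directions are $p^k=p(t_k)$, so (4) and (9) give $\|p^kq^k\|^2=(1+o(1))\,n\chi(\delta(t_k))$ whenever $t_k\le T$. The function $\chi(\delta(t))$ is Lipschitz and bounded away from zero. Since $\beta=0$, (2) yields
$$t_{k+1}-t_k=(1+o(1))\,\alpha^{1/2}\left(n\chi(\delta(t_k))\right)^{-1/4}. \tag{17}$$
By Lemma 1, this is the step that (H) predicts for a subspace of dimension $\delta(t_k)n$. Summing over the iterations gives the following.

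**Theorem 3.** *On the programs of Theorem 2, with probability tending to one, the perfectly-centered algorithm divides the duality gap by $e^T$ in*
$$(1+o(1))\,\alpha^{-1/2}n^{1/4}\int_0^T\chi(\delta(t))^{1/4}\,dt \tag{18}$$
*iterations. For $\delta^0=\frac12$ this is $(1+o(1))\,\alpha^{-1/2}(n/8)^{1/4}T$.* □

## 6. The predictor-corrector algorithm

Now run the second algorithm from the same starting pair. By (4), (9) and Proposition 2, $W(p^k,\delta(t_k))=o(1)$ at every iterate with $t_k\le T$. Hence $\theta=\Theta(n^{-1/4})$ and $\theta M(p^k)=o(1)$. To identify the constant, we show that the corrector is almost exact.

**Lemma 6.** *With probability tending to one, $\beta=o(1)$ uniformly over the iterates with $t_k\le T$.*

*Proof.* Initially $\beta=0$. Let $(x',s')\in\mathcal N(\frac12)$, with parameter $\mu'$, be the pair predicted from iterate $k$. Write the corrector step as $(x'\xi,s'\xi')$. The corrected pair satisfies
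$$x^+s^+-\mu'e=x's'\xi\xi'.$$
The vectors $(x's')^{1/2}\xi$ and $(x's')^{1/2}\xi'$ are orthogonal and sum to $(x's')^{-1/2}(\mu'e-x's')$. It follows that $\|\xi\|,\|\xi'\|\le1$.

By Proposition 2 and $\theta M(p^k)=o(1)$, the components of $x'/x(t_k)$ and $s'/s(t_k)$ lie in $[\frac12,2]$. Moreover $x'\xi/x(t_k)\in U(t_k)$ and $s'\xi'/s(t_k)\in U(t_k)^\perp$.

The second bound in (14) therefore makes $\xi$ uniformly $o(1)$ on the first block, and $\xi'$ uniformly $o(1)$ on the second. Thus $\|\xi\xi'\|=o(1)$. □

Now (2) gives (17) with $\alpha=\frac12$, and we conclude as before.

**Theorem 4.** *On the programs of Theorem 2, with probability tending to one, the predictor-corrector algorithm has $W(p^k,\delta(t_k))=o(1)$ at all iterates with $t_k\le T$. Its iteration count is (18) with $\alpha=\frac12$. In particular, for $m=n/2$ and $\delta^0=\frac12$, all these directions have asymptotically the anticipated empirical distribution, and the algorithm divides the gap by $e^T$ in $(1+o(1))(n/2)^{1/4}T$ iterations.* □

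The block structure is not needed for these iteration counts when $T=o(n^{3/4})$. Scale the starting pair to $(e,e)$, so that the program is determined by $\ker A$. In a run of $K=o(n)$ iterations, the primal and dual steps span orthogonal spaces $U_1$ and $U_2$, each of dimension at most $2K$. Every null space that contains $U_1$ and is orthogonal to $U_2$ produces the same run. Its remaining part can be chosen freely in $(U_1+U_2)^\perp$. It can therefore share at least $d-4K$ dimensions with any prescribed $d$-subspace, for instance a uniformly distributed one.

We do not know whether the anticipated distribution can persist for a time $T$ that is superpolynomial in $n$.

## Appendix

*Proof of Lemma 2.* Write $a=\cosh b$. Since $\cosh u+\cosh b=2\cosh\frac{u+b}2\cosh\frac{u-b}2$,
$$R''(u)=\tfrac14\operatorname{sech}^2\tfrac{u+b}2+\tfrac14\operatorname{sech}^2\tfrac{u-b}2-\operatorname{sech}^2u .$$
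The Fourier transform of $\operatorname{sech}^2u$ is $\pi\omega/\sinh(\pi\omega/2)$. Hence
$$\int R(u)e^{i\omega u}\,du=2\pi\,\frac{\cosh(\pi\omega/2)-\cos b\omega}{\omega\sinh\pi\omega}\ge0,$$
so $R$ is a covariance.

The spectral density is $O(e^{-\pi|\omega|/2})$. The spectral representation of $\eta$ therefore defines a Gaussian holomorphic function on $|\operatorname{Im}z|<\pi/4$. Its variance is
$$E|\eta(z)|^2=R(2i\operatorname{Im}z)=\ln\left(1+\frac a{\cos(2\operatorname{Im}z)}\right),$$
and $\cos1>\frac12$. □

*Proof of Lemma 3.* Each value of $\sigma$ has probability at least $1/(2+2a)=n^{-o(1)}$. It therefore suffices to argue conditionally on $\sigma$. Then
$$f/\hat x(u)=e^{-\eta(u)}Z,\qquad Z=\sum_jc_j\mathcal E_j,\qquad \mathcal E_j=e^{\eta(u_j)-R(0)/2},$$
where each $c_j$ is a positive deterministic multiple of $\lambda_j$.

We have $E\mathcal E_j\mathcal E_{j'}=1+a\operatorname{sech}(u_j-u_{j'})$ and $\operatorname{sech}w=\frac12\int e^{i\omega w}\operatorname{sech}(\pi\omega/2)\,d\omega$. Restricting the integral to $|\omega|\le\pi/\Delta$ and using Parseval's identity gives
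$$|Z|_2^2\ge e^{-\pi^2/(2\Delta)}\sum_jc_j^2 .$$
This proves linear independence. Since $1/\Delta=O(\ln n)$, it also gives $\sum_j|c_j|\le n^C|Z|_2$ for an absolute constant $C$.

Let $Z=\sum_lZ_l$ be the orthogonal decomposition into Wiener chaoses. The component of degree $l$ of $\mathcal E_j$ has squared $L^2$ norm $R(0)^l/l!$. So, for any $\gamma\in(0,1)$,
$$\frac{|Z_l|_2}{|Z|_2}\le\min\left\{1,\ n^C\Big(\frac{R(0)^l}{l!}\Big)^{1/2}\right\}\le n^{C\gamma}\Big(\frac{R(0)^l}{l!}\Big)^{\gamma/2}.$$
Gaussian hypercontractivity [7, Chapter 5] states that $|Z_l|_k\le(k-1)^{l/2}|Z_l|_2$ for $k\ge2$.

Put $\Gamma=(4(k-1))^{1/\gamma}$, and use $R(0)^l/l!\le\Gamma^{-l}e^{\Gamma R(0)}$. Summing the resulting geometric series gives
$$|Z|_k\le2n^{C\gamma}(1+a)^\Gamma|Z|_2 .$$
As $\gamma$ is arbitrary and $a=\ln n$, we have $|Z|_k\le n^{o(1)}|Z|_2$.

Finally, Hölder's inequality gives
$$|e^{-\eta(u)}Z|_k\le|e^{-\eta(u)}|_{2k}\,|Z|_{2k}\le n^{o(1)}|Z|_2$$
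and
$$|Z|_2^2\le|e^{-\eta(u)}Z|_2\,|Z|_4\,|e^{\eta(u)}|_4\le n^{o(1)}\,|e^{-\eta(u)}Z|_2\,|Z|_2 .$$
Together these prove the lemma. □
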